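\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,parskip,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Prediction Sets for Counterfactual Decisions in Finite Samples:\\ The Price of Coverage under an Arbitrary Behavior Policy}
\author{Claude}
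\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets can guide a risk-averse agent whose action determines which outcome is realized. Zheng and Jin (2026) proved that sets with policy-coupled coverage lose nothing relative to direct optimization of the policy and its utility certificate. Their theorem asks for coverage under one known distribution. It does not say what is lost when coverage must hold under every distribution and must be earned from $n$ logged observations.

We prove a finite-sample version of the theorem for arbitrary action spaces and arbitrary known behavior policies, with no overlap condition. The loss is governed by an explicit $\chi^2$-penalized form of the direct problem. Where the optimal value is a curved function of the miscoverage level, and outcomes are noisy, this program bounds the loss from above and below at every $n$, with constants free of the behavior policy. The loss has exact order $n^{-\gamma}$ when the propensities have tail exponent $\gamma<1$, and $n^{-2/(d+2)}$ for a $d$-dimensional dose. At kinks of the value we determine the loss up to a logarithm. Under uniform overlap the worst-case loss has order $(n\log n)^{-1/2}$, and we find its exact constant. We also give a procedure with finite-sample coverage for any fitted model, whose loss has the optimal order at curved levels once the model is accurate enough.
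\end{abstract}

\section{Introduction}

\subsection{Counterfactual decisions and the cost of a guarantee}

A clinic that chooses a dose, or a platform that chooses a promotion, sees only the outcome of the option it picked. A cautious decision-maker in this position wants a recommended action together with a level of utility that the action will reach with probability $1-\alpha$. Prediction sets supply both. One builds a set for each potential outcome, takes the action whose worst case over its set is best, and reports that worst case as a \emph{utility certificate}.

\citet{zheng2026}, extending \citet{kiyani2025}, gave this practice a decision-theoretic basis. The guarantee that matters is \emph{policy-coupled coverage} (PCC), which is coverage of the outcome of the action that the sets select. Their main result is that three problems have the same value: optimizing sets under PCC, optimizing sets under coverage for all policies, and optimizing directly over policies and certificates. In this sense prediction sets are lossless. They also propose a conformal procedure, PC-RACP, with a coverage theorem but no bound on its utility.

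\paragraph{From one distribution to all distributions.}
The three problems impose coverage only at the true distribution, which they treat as known. Conformal prediction is used because it covers under \emph{every} distribution. This is a serious requirement for counterfactual decisions. If the behavior policy rarely takes an action, the log cannot rule out that the action is harmful, even when a correct model says it is the best one. With a continuous dose, the best action is typically never logged at all. We therefore ask:

\begin{quote}
\emph{How much utility do prediction sets lose when policy-coupled coverage must hold in finite samples for every distribution, and how does the loss depend on the behavior policy?}
\end{quote}

\subsection{Preview of results}

Let $V(\alpha)$ be the value of the direct problem. Let $\OPT_n$ be the largest expected certificate that sets with distribution-free PCC can reach from $n$ logged observations.

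Our main result, Theorem~\ref{thm:main}, compares $V(\alpha)-\OPT_n$ with a population quantity $\Delta_n$. This is the amount by which the direct problem loses value when a policy is charged $1/n$ times the second moment of its importance weights. Without any assumption on the distribution, the theorem identifies $\lim_n\OPT_n$ and bounds the loss at every $n$. Under a noise condition it also gives lower bounds. Where $V$ is curved, the loss lies between constant multiples of $\Delta_n$ at level $\alpha$ and of its supremum over nearby levels. Where $V$ has a kink, the loss is the solution of $\varepsilon=\Delta_{n\varepsilon}$, up to a logarithm. The lower bounds hold at each fixed distribution, and apply even to procedures designed with knowledge of it.

We then solve the penalized problem explicitly (Proposition~\ref{prop:explicit}). Under the conditions of Corollary~\ref{cor:rates} this gives the following orders for the loss.

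\begin{center}
\begin{tabular}{lcc}
\hline
Behavior policy & curved level & kink (up to $\log n$)\\
\hline
propensity tail exponent $\gamma>1$ & $n^{-1}$ & $n^{-1/2}$\\
propensity tail exponent $\gamma<1$ & $n^{-\gamma}$ & $n^{-\gamma/(1+\gamma)}$\\
$d$-dimensional dose, quadratic optimum & $n^{-2/(d+2)}$ & $n^{-2/(d+4)}$\\
\hline
\end{tabular}
\end{center}

A logarithm does appear at kinks. When all propensities are at least $\underline\pi$, the worst-case loss is asymptotic to $e^{-1}\sqrt{(1-\alpha)/(\alpha\underline\pi\, n\log n)}$ (Theorem~\ref{thm:worst}).

Finally, Section~\ref{sec:alg} gives a procedure that accepts any fitted outcome model. It has finite-sample coverage for all policies, and its utility satisfies an oracle inequality. It recalibrates the action together with the certificate. Section~\ref{sec:example} shows why this matters: PC-RACP fixes the action first, and its calibration step can then be infeasible about half of the time, even with the true model.

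\subsection{Related work}

The closest work is \citet{zheng2026}. We take from it the objective, the two coverage notions, the conversion between policies and sets, and the Lagrangian view of the population problem. The single-outcome theory is due to \citet{kiyani2025}, and has been extended to expected loss \citep{wang2026}, action-conditional guarantees \citep{zhu2026} and optimized certainty equivalents \citep{farzaneh2026}. \citet{jin2026} learn treatment rules with a distribution-free bound on the harm rate and prove asymptotic optimality for that constraint. Minimax rates for valid prediction sets over smoothness classes are studied by \citet{lei2014} and \citet{ohn2026}. Those rates measure the cost of estimation, whereas our lower bounds persist when there is nothing to estimate. We know of no earlier bound on $V(\alpha)-\OPT_n$.

Counterfactual conformal inference is usually based on weighted calibration \citep{tibshirani2019,lei2021}. \citet{pournaderi2026} derives limit laws for its conditional coverage, including for weights of infinite variance. There the target distribution is given, while here it is chosen by the procedure. Changing the action makes the loss non-monotone in the calibration parameter. Risk control for such losses is studied by \citet{angelopoulos2026}, \citet{aldirawi2026} and \citet{prinster2026}. We require validity under i.i.d.\ sampling; see \citet{vovk2025} for its relation to validity under exchangeability.

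Several of our tools come from other areas. Variance penalties are standard in off-policy learning \citep{swaminathan2015}, as is smoothing over continuous actions \citep{kallus2018}. The truncated linear form of a $\chi^2$-regularized policy is also known \citep{huang2025}. Our calibration step combines the budget-ratio rule of online allocation \citep{arlotto2019}, feedback on the miscoverage level \citep{gibbs2021}, and online-to-batch conversion \citep{cesa2004}. The lower bound at curved levels is a constrained risk argument in the style of \citet{brown1996}. Theorem~\ref{thm:worst} uses rejection sampling as in \citet{park2022}.

\section{A finite-sample framework for counterfactual decisions}
\label{sec:prelim}

This section recalls the population problem and then defines its distribution-free counterparts.

The feature, action and outcome spaces $\cX,\cA,\cY$ are standard Borel. The utility $u\colon\cA\times\cY\to\mathbb R$ is bounded and measurable, with a fixed upper bound $u_{\max}$. We assume that $\max_a\inf_y u(a,y)$ is attained at some $a_0$ and is smaller than $u_{\max}$. After an affine change of scale,
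\[
\max_{a}\inf_y u(a,y)=\inf_y u(a_0,y)=0,\qquad u_{\max}=1.
\]
For measurability we assume that one countable subset of $\cY$ suffices to compute $\inf_y u(a,y)$ for every $a$. This holds if $\cA$ or $\cY$ is countable, or if $u$ is continuous in $y$.

A distribution $P$ consists of a feature law $P_X$ and a kernel $P(dy\mid x,a)$ for the potential outcome $Y(a)$. The data $Z_i=(X_i,A_i,Y_i)$, $i\le n$, are i.i.d.\ with $X_i\sim P_X$, $A_i\sim\pi_b(\cdot\mid X_i)$ and $Y_i\sim P(\cdot\mid X_i,A_i)$. The behavior policy $\pi_b$ is known and otherwise arbitrary. We fix $\alpha\in(0,1)$.

\subsection{Risk-averse objective}

A \emph{move} is a pair $(a,v)\in\cA\times[0,1]$ of an action and a certificate. It fails with probability
\[
p_P(x,a,v)=P\big(u(a,Y(a))<v\mid X=x\big).
\]
The \emph{safe move} $(a_0,0)$ never fails, so negative certificates are not needed. A \emph{rule} $\delta$ is a Markov kernel from features to moves. With $X\sim P_X$ and $(a,v)\sim\delta(\cdot\mid X)$, write $U_P(\delta)=\EE[v]$ and $M_P(\delta)=\EE[p_P(X,a,v)]$. The direct problem at level $s\ge0$ has value
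\begin{equation}\tag{RA-DPO}
V_P(s)=\sup\{U_P(\delta)\colon M_P(\delta)\le s\}.
\end{equation}
This is the randomized program of \citet[Appendix A]{zheng2026}. We omit the subscript $P$ when it refers to the true distribution.

\subsection{Prediction sets with distribution-free coverage}

A set-valued procedure maps the data and a random seed to sets $\hat C(x,a)\subseteq\cY$. The induced action and certificate are
\[
\pi_\RA(x)\in\argmax_{a}\inf_{y\in\hat C(x,a)}u(a,y),\qquad
\nu_\RA(x)=\max_{a}\inf_{y\in\hat C(x,a)}u(a,y),
\]
with $\inf\varnothing=1$. We require that the maximum is attained and that these objects are measurable. For an independent test point $X$, consider
\begin{equation}\tag{RA-CPO-1$_n$}
\begin{aligned}
\text{Maximize}\quad&\EE_P[\nu_\RA(X)]\\
\text{subject to}\quad&Q\big(Y(\pi_\RA(X))\in\hat C(X,\pi_\RA(X))\big)\ge1-\alpha\quad\text{for every distribution }Q.
\end{aligned}
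\end{equation}
In the constraint, both the data and the test point are drawn from $Q$. The program RA-CPO-2$_n$ requires \emph{universal coverage}: the same inequality with $\pi_\RA$ replaced by any policy, which may depend on the data and the seed. The program RA-DPO$_n$ maximizes $\EE_P[U_P(\hat\delta)]$ over data-dependent rules that are \emph{valid}, meaning that $\EE_Q[M_Q(\hat\delta)]\le\alpha$ for every $Q$.

To turn a rule into sets, draw $(a,v)\sim\hat\delta(\cdot\mid x)$ and put
\begin{equation}\label{eq:sets}
\hat C(x,a)=\{y\colon u(a,y)\ge v\},\qquad \hat C(x,a')=\cY\quad\text{for }a'\ne a.
\end{equation}
This is the conversion of \citet{zheng2026}, and it works unchanged in finite samples (Appendix~\ref{app:basic}).

\begin{lemma}\label{lem:equiv}
If $\hat\delta$ is valid, the sets \eqref{eq:sets} have universal coverage and $\nu_\RA\ge v$. The programs RA-CPO-1$_n$, RA-CPO-2$_n$ and RA-DPO$_n$ have a common value $\OPT_n\le V(\alpha)$.
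\end{lemma}

The question of Section~1 is thus about the size of
\[
\Gap_n=V(\alpha)-\OPT_n .
\]

\section{Optimal prediction sets with distribution-free coverage}
\label{sec:opt}

We first relate $\Gap_n$ to a penalized population problem, and then solve that problem.

\subsection{The finite-sample interface: RA-CPO and penalized RA-DPO}

The failure rate of a move can be bounded in three ways. If the action is logged, we can use importance weighting. If the move is safe, the rate is zero. Otherwise we can count the move as a sure failure, and then we may as well claim the certificate $1$. Accordingly, a \emph{supported rule} is a rule together with a representation
\[
\delta(da,dv\mid x)=w(x,a)\,\pi_b(da\mid x)\,k(dv\mid x,a)+b(x)\,[a_0,1]+b_0(x)\,[a_0,0],
\]
where $w,b,b_0\ge0$, $k$ is a Markov kernel, and brackets denote point masses. Its score and penalty are
\[
L_\delta(x,a,y)=b(x)+w(x,a)\,k\big(\{v\colon v>u(a,y)\}\mid x,a\big),\qquad
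\chi(\delta)=\EE_P[w(X,A)^2].
\]
By construction,
\begin{equation}\label{eq:score}
M_Q(\delta)\le\EE_Q[L_\delta(Z)]\le1\qquad\text{for every }Q.
\end{equation}
For $N\in(0,\infty]$ define
\begin{equation}\tag{RA-DPO-$\chi^2$}
V^N(s)=\sup\big\{U(\delta)-\chi(\delta)/N\colon\ \delta\text{ supported},\ \EE_P[L_\delta]\le s\big\},
\end{equation}
with no penalty when $N=\infty$. Our bounds use the quantities
\[
\Delta_N(s)=V(s)-V^N(s),\qquad
\bar\Delta_N=\sup_{|s-\alpha|\le\eta}\Delta_N(s),\qquad
\varepsilon_n=\inf\{\varepsilon\in(0,1]\colon\Delta_{n\varepsilon}(\alpha)\le\varepsilon\}.
\]
Here $\eta\in(0,\min\{\alpha,1-\alpha\}]$ is any fixed radius.

The function $V$ is concave. Its supergradients at $\alpha$ are the Lagrange multipliers of RA-DPO. For $\beta\ge0$ put
\[
F_\beta(x,a)=\max_{v\in[0,1]}\{v-\beta p(x,a,v)\},\qquad F_\beta(x)=\sup_aF_\beta(x,a),\qquad F^0_\beta=(1-\beta)_+ .
\]
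These are the Lagrangian values of action $a$, of the best action, and of the better of the two moves that need no data. We shall use the following two conditions.

\begin{assumption}[Noise]\label{ass:noise}
There are a supergradient $\beta>0$ of $V$ at $\alpha$ and a constant $c_0>0$ with the following property. For $P_X$-a.e.\ $x$, every move with $v>0$ and $v-\beta p\ge F_\beta(x)-c_0$ satisfies $p=1$ or $p(1-p)\ge c_0$, where $p=p(x,a,v)$.
\end{assumption}

\begin{assumption}[Curvature]\label{ass:curv}
There are $\beta$ and $0<\kappa_-\le\kappa_+$ such that, for $s\in[0,1]$,
\[
\kappa_-(s-\alpha)^2\le V(\alpha)+\beta(s-\alpha)-V(s)\le\kappa_+(s-\alpha)^2 .
\]
\end{assumption}

Given $\beta>0$, Assumption~\ref{ass:noise} holds whenever $\cY$ is finite and the probabilities $P(y\mid x,a)$ are bounded away from zero. Assumption~\ref{ass:curv} holds whenever $V''(\alpha)$ exists and is negative. Neither involves the behavior policy, and neither requires a unique optimal action. The next theorem is our main result. It is proved in Appendix~\ref{app:main}.

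\begin{theorem}[Finite-sample RA-CPO and penalized RA-DPO]\label{thm:main}
Let the action space and the behavior policy be arbitrary.
\begin{enumerate}
\item[(i)] For every $P$, we have $\OPT_n\le V^\infty(\alpha)$ and $\OPT_n\to V^\infty(\alpha)$. Moreover, $\Gap_n\le C(\varepsilon_n+n^{-1/2})$ for all $n$, where $C$ depends only on $\alpha$.
\item[(ii)] Under Assumptions~\ref{ass:noise} and~\ref{ass:curv}, for all $n\ge1$,
\[
c\,\Delta_n(\alpha)\ \le\ \Gap_n\ \le\ C\,\bar\Delta_n ,
\]
where $c,C>0$ depend only on $\alpha,\kappa_-,\kappa_+,c_0,\eta$.
\item[(iii)] Under Assumption~\ref{ass:noise}, if $V$ is not differentiable at $\alpha$, then for all large $n$,
\[
c\,\varepsilon_n/\log n\ \le\ \Gap_n\ \le\ C\,\varepsilon_n ,
\]
where $c,C>0$ depend only on $\alpha,\beta,c_0$ and the one-sided derivatives of $V$ at $\alpha$.
\end{enumerate}
\end{theorem}

By part (i), distribution-free sets are asymptotically lossless if and only if $V^\infty(\alpha)=V(\alpha)$. With finitely many actions and positive propensities every rule is supported, so this equality holds. The equality of optimal values in \citet{zheng2026}, in its randomized form, is then the limit $n\to\infty$ of part (i). The two sides of part (ii) match when $\Delta_n$ has the same order at neighboring levels, as it does in Corollary~\ref{cor:rates} below.

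Under uniform overlap, part (i) gives $\Gap_n=O(n^{-1/2})$. The true worst case is slightly smaller, so the logarithm in part (iii) cannot be removed altogether. The proof is in Appendix~\ref{app:worst}.

\begin{theorem}[Worst case under overlap]\label{thm:worst}
Fix $\underline\pi\in(0,1/2]$. Taking the supremum over all utilities, distributions and behavior policies with finite $\cA$ and $\pi_b(a\mid x)\ge\underline\pi$,
\[
\sup\Gap_n=\frac{1+o(1)}{e}\sqrt{\frac{1-\alpha}{\alpha\,\underline\pi\,n\log n}}\qquad(n\to\infty).
\]
\end{theorem}

\subsection{Optimal rules and explicit rates}

We now solve RA-DPO-$\chi^2$. For $\beta\ge0$ and $N<\infty$, define
\begin{align*}
\tau_{\beta,N}(x)&=\min\Big\{\tau\ge F^0_\beta\colon\ \frac N2\int\big(F_\beta(x,a)-\tau\big)_+\,\pi_b(da\mid x)\le1\Big\},\\
T_{\beta,N}(x)&=\tau_{\beta,N}(x)+\frac N4\int\big(F_\beta(x,a)-\tau_{\beta,N}(x)\big)_+^2\,\pi_b(da\mid x).
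\end{align*}
Let $\delta_{\beta,N}$ be the supported rule with weights
\begin{equation}\label{eq:weights}
w(x,a)=\frac N2\big(F_\beta(x,a)-\tau_{\beta,N}(x)\big)_+\ \le\ \frac N2 .
\end{equation}
Its certificate for action $a$ is the smallest $v$ attaining $F_\beta(x,a)$. Any remaining probability goes to $(a_0,1)$ if $\beta<1$, and to the safe move otherwise. The rule spreads over nearly optimal actions until the log contains enough of them. The cost of doing so is described by
\[
r_{\beta,N}(x)=\min\Big\{F_\beta(x)-F^0_\beta,\ \inf_{z\ge0}\Big[z+\frac1{N\,\Pi_\beta(x,z)}\Big]\Big\},
\]
where $\Pi_\beta(x,z)=\pi_b(\{a\colon F_\beta(x,a)\ge F_\beta(x)-z\}\mid x)$ is the probability of logging a $z$-optimal action. The next two results are proved in Appendix~\ref{app:explicit}.

\begin{prop}\label{prop:explicit}
Let $N<\infty$ and $s>0$.
\begin{enumerate}
\item[(a)] The rule $\delta_{\beta,N}$ maximizes $U-\beta\,\EE[L_\delta]-\chi/N$ conditionally on each $X=x$, with value $T_{\beta,N}(x)$. Moreover,
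\[
V^N(s)=\min_{\beta\ge0}\{\beta s+\EE T_{\beta,N}(X)\},\qquad V(s)=\min_{\beta\ge0}\{\beta s+\EE F_\beta(X)\},
\]
and the minimizers are the supergradients at $s$.
\item[(b)] If $\beta$ is a supergradient of $V$ at $\alpha$, then $\Delta_N(\alpha)\ge\EE r_{\beta,N}(X)/6$.
\item[(c)] Let the compact interval $J$ be a neighborhood in $[0,\infty)$ of the set of these supergradients, and suppose $\sup_{\beta'\in J}\EE r_{\beta',N}(X)\to0$. Then for small $\eta$ and large $N$, we have $\bar\Delta_N\le\sup_{\beta'\in J}\EE r_{\beta',N}(X)$.
\end{enumerate}
\end{prop}

We write $a_N\asymp b_N$ if the ratio is bounded away from $0$ and $\infty$ for large $N$.

\begin{corollary}\label{cor:rates}
Let $\beta$ and $J$ be as above, let $\eta$ be small, and let $c_1,C_1>0$.
\begin{enumerate}
\item[(a)] \emph{Weak overlap.} Let $\cA$ be finite, $\gamma>0$, and $P(\min_a\pi_b(a\mid X)\le t)\le C_1t^\gamma$ for all $t$. Suppose that for small $t$, with probability at least $c_1t^\gamma$, some action with $\pi_b(a\mid X)\le t$ has a value $F_\beta(X,a)$ exceeding both $F^0_\beta$ and that of every other action by $c_1$. Then $\Delta_N(\alpha)\asymp\bar\Delta_N$, and their order is $N^{-\gamma}$ if $\gamma<1$, $N^{-1}\log N$ if $\gamma=1$, and $N^{-1}$ if $\gamma>1$.
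\item[(b)] \emph{Continuous actions.} Let $\zeta>0$. Suppose $\Pi_{\beta'}(x,z)\ge c_1z^\zeta$ whenever $\beta'\in J$, $z\le1$ and $F_{\beta'}(x)>F^0_{\beta'}$. Suppose also that, with positive probability, $F_\beta(X)>F^0_\beta$ and $\Pi_\beta(X,z)\le C_1z^\zeta$ for all $z$. Then $\Delta_N(\alpha)\asymp\bar\Delta_N\asymp N^{-1/(1+\zeta)}$.
\end{enumerate}
Under Assumptions~\ref{ass:noise} and~\ref{ass:curv}, $\Gap_n$ has the stated order with $N=n$.
\end{corollary}

\paragraph{Summary of the rates.}
A $d$-dimensional dose with a quadratic optimum, logged with a density bounded above and below, has $\zeta=d/2$. Also, $\Delta_N(\alpha)\asymp N^{-q}$ implies $\varepsilon_n\asymp n^{-q/(1+q)}$. Together with Theorem~\ref{thm:main}, these facts give the table of Section~1.2.

\section{Constructing the prediction sets}
\label{sec:alg}

The upper bounds in Theorem~\ref{thm:main} come from a procedure that can be run without knowing $P$. It has a tuning constant $\lambda\in(0,\alpha/4]$, and works with levels in $I=[\alpha-\eta/2,\alpha+\eta/2]$.

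\paragraph{Data splitting.}
We use a training fold, a learning fold and a calibration fold. To simplify notation, each has $n$ observations.

\paragraph{Step 1: fitting the model.}
On the training fold, fit any outcome kernel $\hat P(dy\mid x,a)$. Let $\hat p$ be its failure probabilities, and let $\hat\delta_{\beta,N}$ be the rule \eqref{eq:weights} computed from $\hat p$. Let $\hat m_{\beta,N}(x)\in[0,1]$ be the mean of its score given $X=x$ under the fitted model. We have $\hat m_{0,N}=1$. We also have $\hat m_{\beta,N}\le1/\beta$, because the maximal Lagrangian value is nonnegative.

\paragraph{Step 2: learning a rule for each level.}
Let $\hat P_X$ be the empirical feature law of the learning fold. For $j\le n$ and $s\in I$, put $N=\lambda j$. Let $\beta$ be the first point of $\{0,1/n,2/n,\dots\}$ with $\int\hat m_{\beta,N}\,d\hat P_X\le s$, so that $0<\beta\le3/\alpha$. Define $\delta^{j,s}$ as the mixture of $\hat\delta_{\beta,N}$ and $\hat\delta_{\beta-1/n,N}$ whose mean score under $(\hat P_X,\hat P)$ is exactly $s$.

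\paragraph{Step 3: sequential calibration.}
We treat $s$ as a remaining miscoverage budget, and pass through the calibration points $Z_n,Z_{n-1},\dots$ in turn. With $j$ points left, the rule $\delta^{j,s}$ is selected with probability $h_j=2/(j+3)$. If it is not selected, its score on $Z_j$ is charged to the budget. The penalty $1/(\lambda j)$ grows as points run out, so no single observation can overdraw the budget.

\begin{algorithm}[ht]
\caption{Overlap-aware risk-averse calibration}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute the rules $\delta^{j,s}$ by Steps 1 and 2. Set $s\gets\alpha$ and $j\gets n$.
\WHILE{$s\in I$ and $j\ge8/\alpha$}
\STATE With probability $h_j$, \textbf{return} the sets \eqref{eq:sets} for the rule $\delta^{j,s}$.
\STATE Otherwise set $s\gets\{s-h_jL_{\delta^{j,s}}(Z_j)\}/(1-h_j)$ and $j\gets j-1$.
\ENDWHILE
\STATE \textbf{return} the sets \eqref{eq:sets} for the safe move.
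\end{algorithmic}
\end{algorithm}

The next two theorems give the coverage and the utility of Algorithm~\ref{alg:main}. Both are proved in Appendix~\ref{app:alg}.

\begin{theorem}[Coverage]\label{thm:cov}
For every $n$, distribution, behavior policy and fitted model, the sets of Algorithm~\ref{alg:main} have universal coverage, and hence PCC, at level $1-\alpha$.
\end{theorem}

Measure the error of the model by $e_1=\int\sup_{a,v}|\hat p-p|(x,a,v)\,P_X(dx)$, and let $\cE=(\EE e_1^2)^{1/2}$.

\begin{theorem}[Utility]\label{thm:util}
Let $\nu_\RA$ be the certificate induced by Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] For every $P$, with $C$ depending only on $\alpha,\eta$,
\[
V^\infty(\alpha)-\EE[\nu_\RA(X)]\le C\Big\{V^\infty(\alpha)-V^{\lambda n}(\alpha)+\lambda+\frac{n^{-1}+\cE^2}{\lambda}\Big\}.
\]
\item[(b)] Under Assumption~\ref{ass:curv}, with $C$ depending only on $\alpha,\eta,\kappa_+,\lambda$,
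\[
V(\alpha)-\EE[\nu_\RA(X)]\le C\{\bar\Delta_n+n^{-1}+\cE\}.
\]
\end{enumerate}
If the true $P$ is supplied in place of $(\hat P_X,\hat P)$, only the calibration fold is needed, and both bounds hold with $\cE=0$.
\end{theorem}

At a curved level in Corollary~\ref{cor:rates}, the data-driven procedure is therefore of optimal order as soon as $\cE=O(\Delta_n(\alpha))$. An error $\cE=O(n^{-1/2})$ is enough when $\gamma\le1/2$ or $d\ge2$.

\section{A worked example}
\label{sec:example}

We check the assumptions in one family of problems, and use it for a comparison with PC-RACP.

\paragraph{Setup.}
Let $X$ be uniform on $(0,1)$, let $\cY=\{0,1\}$, and let $\cA=\{a_0\}\cup[-1,1]^d$. Put $u(a_0,\cdot)=0$ and $u_{\max}=1$. For a dose $a$, put
\[
u(a,y)=y-\tfrac12,\qquad P(Y(a)=0\mid X=x)=\frac{1+x}8+\frac{\|a\|^2}{4d}.
\]
The case $d=0$ means a single treatment and no quadratic term. For $\beta\in(2,4)$, the Lagrangian is maximized by dose $0$ with certificate $1/2$ when $x<4/\beta-1$, and by the safe move otherwise. Treating $\{x<t\}$ in this way has failure probability $m(t)=t/8+t^2/16$ and value $t/2$. Hence
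\[
V(s)=\tfrac12\big(\sqrt{1+16s}-1\big),\qquad 0<s<3/16.
\]
Fix $\alpha<3/16$. Assumption~\ref{ass:curv} holds. So does Assumption~\ref{ass:noise}, since each move with $v>0$ has $p\in[1/8,1/2]\cup\{1\}$.

\paragraph{Results.}
If $d\ge1$ and doses are logged uniformly, Corollary~\ref{cor:rates}(b) gives $\Gap_n\asymp n^{-2/(d+2)}$. If $d=0$ and treatment is logged with probability $x^{1/\gamma}/2$, where $\gamma<1$, Corollary~\ref{cor:rates}(a) gives $\Gap_n\asymp n^{-\gamma}$. If $d=0$ and $\pi_b\equiv1/2$, Algorithm~\ref{alg:main} with the true outcome model loses $O(1/n)$. This last case meets the assumptions of \citet[Section 4]{zheng2026}, and there PC-RACP behaves as follows (Appendix~\ref{app:pcracp}).

\begin{prop}\label{prop:pcracp}
Let $d=0$ and $\pi_b\equiv1/2$, and run PC-RACP with the true outcome model and folds of size $n$. With probability at least $1/2-o(1)$, no multiplier satisfies its calibration criterion. If it reports $\cY$ whenever this happens, its expected certificate is at most $V(\alpha)/2+o(1)$.
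\end{prop}

\citet{zheng2026} do not specify the output on this event. Reporting $\cY$ is the usual conformal convention for an infinite threshold, and the second assertion concerns that convention only.

\section*{Discussion}

The lossless property of prediction sets has a quantitative counterpart under distribution-free coverage. The loss is controlled by a $\chi^2$-penalized version of the direct problem, and depends on the behavior policy through the probability of logging a nearly optimal action.

Several questions remain. The lower bounds need the noise condition, and they do not cover levels at which $V$ is differentiable but Assumption~\ref{ass:curv} fails. At kinks, the power of the logarithm is open for general behavior policies. Our procedure is randomized, needs known propensities, and reports $\cY$ for the actions it does not select. Its constants have not been tuned, and we have not evaluated it empirically.

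\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:equiv} and basic properties}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
In \eqref{eq:sets}, the worst-case utility of $a$ is at least $v\ge0$, and that of any other action is at most $0$. So $a$ is a max--min action and $\nu_\RA\ge v$. Any policy can be miscovered only if it picks $a$ and the move $(a,v)$ fails. A valid rule therefore gives universal coverage, which implies PCC.

Conversely, given sets with PCC, the pair $(\pi_\RA,\nu_\RA)$ is a move that fails only when the selected outcome is not covered. It defines a valid rule with the same objective. The three values are thus equal.

Averaging a valid $\hat\delta$ over data from $Q$ gives a rule feasible for $V_Q(\alpha)$. Hence
\begin{equation}\label{eq:cap}
\EE_Q[U_Q(\hat\delta)]\le V_Q(\alpha)\qquad\text{for every valid }\hat\delta\text{ and every }Q.
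\end{equation}
Taking $Q=P$ gives $\OPT_n\le V(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $V$ and $V^N$ are concave and nondecreasing, $0\le V^N\le V\le1$, and $V(1)=1$. Their supergradients at $\alpha$ lie in $[0,1/\alpha]$, and $V^N(s)\ge V^N(\alpha)-|s-\alpha|/\alpha$.
\item[(b)] $V^N(s)\uparrow V^\infty(s)$ as $N\to\infty$. Both $N\Delta_N(s)$ and $N\{V^\infty(s)-V^N(s)\}$ are nondecreasing in $N$.
\item[(c)] With $d_0=V(\alpha)-\alpha\ge0$, we have $\Delta_N(\alpha)\ge\min\{d_0/2,\ d_0^2/(4N)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under mixing of rules, $U$, $M$, $w$ and $L_\delta$ are affine and $\chi$ is convex. This gives concavity. The safe rule has $L_\delta=\chi=0$, the move $(a_0,1)$ is feasible at level $1$, and $V^N\le V$ by \eqref{eq:score}. The remaining claims hold for any concave nondecreasing function from $[0,\infty)$ to $[0,1]$.

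(b) Replace $w$ by $\min\{w,t\}$ and send the excess mass to the safe move. This preserves feasibility, makes $\chi$ finite, and changes $U$ by $o(1)$ as $t\to\infty$. Next,
\[
N\Delta_N(s)=\inf_\delta\big\{N\big(V(s)-U(\delta)\big)+\chi(\delta)\big\}
\]
over feasible supported rules, and $V(s)-U(\delta)\ge0$ for each of them. The same holds with $V^\infty$ in place of $V$.

(c) A feasible supported rule has $\EE b(X)\le\alpha$, so $U\le\alpha+\EE w$. If $\EE w\le d_0/2$, then $V(\alpha)-U\ge d_0/2$. Otherwise $\chi\ge d_0^2/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit} and Corollary~\ref{cor:rates}}
\label{app:explicit}

We first settle measurability. The map $v\mapsto v-\beta p(x,a,v)$ is left-continuous and upper semicontinuous. Its maximum over any $[0,t]$ is therefore attained, and equals its supremum over the rationals in $[0,t]$. So $F_\beta(x,a)$ and the smallest maximizer are Borel, and so is $\tau_{\beta,N}$.

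We also use the following selection theorem \citep[Propositions 7.47 and 7.50]{bertsekas1978}. For a bounded Borel function $f(x,a)$, the function $\sup_af(x,a)$ is universally measurable, and for every $\epsilon>0$ there is a universally measurable selector within $\epsilon$ of the supremum. Changing the selector on a $P_X$-null set makes it Borel. Hence $\sup_\delta\{U(\delta)-\beta M(\delta)\}=\EE F_\beta(X)$.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
(a) Fix $x$, write $\tau=\tau_{\beta,N}(x)$, and integrate with respect to $\pi_b(\cdot\mid x)$. The conditional Lagrangian of a supported rule is at most
\[
\int wF_\beta(x,\cdot)+\Big(1-\int w\Big)F^0_\beta-\frac1N\int w^2
\ \le\ \tau+\int\Big\{w\big(F_\beta(x,\cdot)-\tau\big)-\frac{w^2}N\Big\}
\ \le\ T_{\beta,N}(x).
\]
The rule $\delta_{\beta,N}$ gives equality throughout, because $\int w=1$ unless $\tau=F^0_\beta$. It follows that $V^N(s)\le\beta s+\EE T_{\beta,N}$ for all $\beta,s\ge0$.

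If $\beta$ is a supergradient of $V^N$ at $s$ and $\mu$ is the mean score of $\delta_{\beta,N}$, then
\[
\EE T_{\beta,N}\le V^N(\mu)-\beta\mu\le V^N(s)-\beta s .
\]
So equality holds at $\beta$. Conversely, any $\beta$ giving equality is a supergradient, by the inequality at the other levels. The argument for $V$ is the same.

(b) We show that $r_{\beta,N}/6\le F_\beta-T_{\beta,N}\le r_{\beta,N}$ for every $\beta\ge0$. Put $g(a)=F_\beta(x)-F_\beta(x,a)\ge0$ and $g_0=F_\beta(x)-F^0_\beta\ge0$. By (a),
\[
\rho:=F_\beta(x)-T_{\beta,N}(x)=\min_{w\ge0,\ \int w\le1}\Big\{\int wg+\Big(1-\int w\Big)g_0+\frac1N\int w^2\Big\}.
\]
The choices $w=0$ and $w=\ind\{g\le z\}/\Pi_\beta(x,z)$ give $\rho\le r_{\beta,N}(x)$.

For the other direction we may assume $g_0>2\rho$. By Markov's inequality, the minimizer then has $\int w\ind\{g\le2\rho\}\ge1/2$. By Cauchy--Schwarz, $\rho\ge\int w^2/N\ge1/\{4N\Pi_\beta(x,2\rho)\}$. Taking $z=2\rho$ gives $r_{\beta,N}(x)\le6\rho$.

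For a supergradient $\beta$ of $V$ at $\alpha$, part (a) gives $\Delta_N(\alpha)\ge\EE[F_\beta-T_{\beta,N}]$. This proves (b).

(c) Fix such a $\beta$. At each nonzero endpoint of $J$, the function $\beta'\mapsto\beta'\alpha+\EE F_{\beta'}$ is strictly larger than at $\beta$. For small $\eta$ and large $N$, the same is true of the convex function $\beta'\mapsto\beta's+\EE T_{\beta',N}$ for all $|s-\alpha|\le\eta$. That function therefore has a minimizer $\beta'\in J$. Then $\Delta_N(s)\le\EE[F_{\beta'}-T_{\beta',N}]\le\EE r_{\beta',N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Taking $z=0$ gives $r_{\beta',N}(x)\le\min\{1,1/(N\min_a\pi_b(a\mid x))\}$ for every $\beta'$. Hence
\[
\EE r_{\beta',N}\le\int_0^1\min\{1,C_1(Ny)^{-\gamma}\}\,dy .
\]
Where an action $a$ has margin $c_1$, we have $r_{\beta,N}(x)\ge\min\{c_1,1/(N\pi_b(a\mid x))\}$. Hence $\EE r_{\beta,N}\ge\int_{C/N}^{c_1}c_1(Ny)^{-\gamma}\,dy$ for some constant $C$ and all large $N$. Both integrals have the stated order.

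(b) We have $\inf_z\{z+1/(Nz^\zeta)\}\asymp N^{-1/(1+\zeta)}$. So $r_{\beta',N}$ is at most of this order, uniformly in $x$ and $\beta'\in J$. Also $r_{\beta,N}$ is at least of this order on a set of positive probability where $F_\beta-F^0_\beta$ is bounded away from zero.

In both cases, apply Proposition~\ref{prop:explicit}(b,c). The last claim follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cov} and~\ref{thm:util}}
\label{app:alg}

We condition on the training and learning folds. Call a state $(j,s)$ \emph{active} if $s\in I$ and $j\ge8/\alpha$. At an active state write $\delta=\delta^{j,s}$, $L=L_\delta(Z_j)$, $h=h_j$ and $s'=(s-hL)/(1-h)$. By \eqref{eq:weights}, $L\le1+\alpha j/8$. Thus $hL\le\alpha/4+\alpha/4\le s$, and so $s'\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Fix $Q$. We show by induction on $j$ that, started from $(j,s)$ with $s\ge0$, the algorithm outputs a move that fails with probability at most $s$. At an inactive state the move is safe. At an active state, the induction hypothesis and \eqref{eq:score} bound the failure probability by
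\[
hM_Q(\delta)+(1-h)\EE_Q[s']=s+h\{M_Q(\delta)-\EE_QL\}\le s .
\]
The algorithm starts at $(n,\alpha)$, so its rule is valid. Now apply Lemma~\ref{lem:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
At an active state put $N=\lambda j$, $\mu=\EE_PL\in[0,1]$, $U=U(\delta)$ and $\chi=\chi(\delta)$.

\emph{Step 1: accuracy of the learned rules.}
Let $D_j=\sup_\beta|\int\hat m_{\beta,N}\,d(\hat P_X-P_X)|$, with $\beta$ ranging over the grid. By the construction of $\delta$,
\begin{equation}\label{eq:level}
|\mu-s|\le e_1+D_j .
\end{equation}
Adding the optimality inequalities of Proposition~\ref{prop:explicit}(a) at two multipliers shows that $\hat m_{\beta,N}(x)$ is nonincreasing in $\beta$. It is therefore the conditional survival function, given $X=x$, of a grid-valued random variable. Draw one such variable for each point of the learning fold, and let $D$ be the Kolmogorov distance between their empirical and true laws. By Jensen's inequality, $\EE D_j^2\le\EE D^2$. The inequality $\Pr(D>t)\le2e^{-2nt^2}$ of \citet{massart1990} then gives $\EE D_j^2\le1/n$. If $\hat P_X=P_X$, then $D_j=0$.

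Let $\beta\le3/\alpha$ be the multiplier chosen for $\delta$. At each $x$, both components of $\delta$ are within $1/n$ of maximizing the fitted Lagrangian at $\beta$. Replacing $\hat p$ by $p$ changes the integrated Lagrangian of any supported rule by at most $\beta e_1$. With $\xi=1/n+6e_1/\alpha$, it follows that
\[
U-\beta\mu-\chi/N\ge\EE T_{\beta,N}-\xi\ge V^N(\mu)-\beta\mu-\xi .
\]
Also $U\le V(\mu)$ by \eqref{eq:score}. Hence
\begin{equation}\label{eq:nearopt}
U\ge V^N(\mu)+\chi/N-\xi,\qquad \chi/N\le\Delta_N(\mu)+\xi .
\end{equation}

\emph{Step 2: a quadratic potential.}
Let $\Phi(s)=\Phi_0+\Phi_1(s-\alpha)-K(s-\alpha)^2$, where $\Phi_0\in[0,1]$, $\Phi_1\in[0,1/\alpha]$ and $K\ge4(1+\Phi_1)/\eta^2$. Then $\Phi\le0$ outside $I$, and $\Phi\le1+1/\alpha$ everywhere. Since $s=h\mu+(1-h)\EE s'$, expanding the quadratic gives
\[
hU+(1-h)\EE\Phi(s')=\Phi(s)-h\Big[\Phi(\mu)-U+\frac{K\{(\mu-s)^2+h\Var L\}}{1-h}\Big].
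\]
We have $h\le\min\{1/2,2/j\}$ and $\Var L\le2+2\chi$. So the bracket is at most
\[
\ell_j:=\sup_{s\in I}\Big[\Phi(\mu)-U+2K(\mu-s)^2+\frac{8K(1+\chi)}j\Big]_+ .
\]
Let $W_j(s)\ge0$ be the expected value of $v$ when the algorithm starts from $(j,s)$. Put $d_j=1+1/\alpha$ for $j<8/\alpha$, and $d_j=h_j\ell_j+(1-h_j)d_{j-1}$ otherwise. By induction, $W_j(s)\ge\Phi(s)-d_j$ for all $s\ge0$. At inactive states this holds because $\Phi(s)\le d_j$. At active states it follows from $W_j(s)=hU+(1-h)\EE W_{j-1}(s')$ and the identity above.

We have $\prod_{i=j+1}^n(1-h_i)=(j+2)(j+3)/\{(n+2)(n+3)\}$. Unrolling the recursion and using $\nu_\RA\ge v$ gives
\begin{equation}\label{eq:unroll}
\Phi_0-\EE[\nu_\RA(X)]\le\frac{C}{n^2}+\sum_{8/\alpha\le j\le n}q_j\,\EE\ell_j,\qquad q_j=\frac{2(j+2)}{(n+2)(n+3)},
\end{equation}
where we have also averaged over the first two folds. The weights satisfy $\sum_jq_j\le1$ and $\sum_jq_j\,n/j\le6$.

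\emph{Step 3: proof of (a).}
The claim is trivial if $\lambda>\eta^2/32$. Otherwise take $\Phi_0=V^\infty(\alpha)$, $\Phi_1=0$ and $K=1/(8\lambda)$. Then $8K\chi/j=\chi/N$, which cancels against \eqref{eq:nearopt}. By Lemma~\ref{lem:basic}(a,b),
\[
\Phi(\mu)-V^N(\mu)\le V^\infty(\alpha)-V^N(\alpha)+\frac1{4K\alpha^2}
\le\frac nj\{V^\infty(\alpha)-V^{\lambda n}(\alpha)\}+\frac{2\lambda}{\alpha^2}.
\]
By \eqref{eq:level}, the remaining terms of $\ell_j$ are at most $\xi+(e_1+D_j)^2/(4\lambda)+1/(\lambda j)$. Insert these bounds in \eqref{eq:unroll} and use $\cE\le\lambda+\cE^2/\lambda$.

\emph{Step 4: proof of (b).}
Take $\Phi_0=V(\alpha)$, $\Phi_1=V'(\alpha)$ and $K=\max\{\kappa_+,4(1+\Phi_1)/\eta^2\}$. Then $\Phi\le V$ on $[0,1]$, and \eqref{eq:nearopt} gives
\[
\Phi(\mu)-U+8K\chi/j\le(1+8K\lambda)\{\Delta_N(\mu)+\xi\}.
\]
If $|\mu-\alpha|>\eta$, then $|\mu-s|>\eta/2$. Since $\Delta_N\le1$, in all cases
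\[
\Delta_N(\mu)\le\bar\Delta_N+4(\mu-s)^2/\eta^2 .
\]
Finally, $\bar\Delta_N\le n\bar\Delta_n/(\lambda j)$ by Lemma~\ref{lem:basic}(b). Using \eqref{eq:level} and $e_1\le1$, we get
\[
\ell_j\le C\{(n/j)\bar\Delta_n+1/j+e_1+D_j^2\}.
\]
Now \eqref{eq:unroll} proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The lower bounds use one alternative distribution. It makes outcomes worse in proportion to the weights \eqref{eq:weights}, and so lowers the value of all nearly optimal actions at once.

\begin{lemma}\label{lem:alt}
Under Assumption~\ref{ass:noise}, there are $t_0,C_0>0$, depending only on $\beta$ and $c_0$, with the following property. For each $N\in(0,\infty)$ there is $B\ge0$ such that, for each $t\in(0,t_0]$, some $Q$ with $Q_X=P_X$ satisfies
\[
V(\alpha)-V_Q(\alpha)\ge t\{\Delta_N(\alpha)+B\}.
\]
Moreover, the likelihood ratio of one observation is $1+\varphi$, with $|\varphi|\le\min\{1,C_0t\}$ and $\EE_P\varphi^2\le C_0t^2B/N$.
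\end{lemma}

\begin{proof}
Let $\beta'$ be a supergradient of $V^N$ at $\alpha$. Put
\[
\tau=\tau_{\beta',N},\qquad f(x,a)=\big(F_{\beta'}(x,a)-\tau(x)\big)_+\in[0,1],\qquad B=\frac N4\,\EE f(X,A)^2 .
\]
By Proposition~\ref{prop:explicit}(a),
\begin{equation}\label{eq:duals}
V(\alpha)=\beta\alpha+\EE F_\beta(X),\qquad V^N(\alpha)=\beta'\alpha+\EE\tau(X)+B .
\end{equation}
Let $t_0=\min\{1,c_0,\beta c_0\}/2$ and $\theta(x,a)=2tf(x,a)/(\beta c_0)\le1$. Define $Q(\cdot\mid x,a)$ as follows. With probability $1-\theta$, draw from $P(\cdot\mid x,a)$. With probability $\theta$, draw twice independently and keep the outcome of lower utility, or the first one in case of a tie.

The law of the kept outcome has a density in $[0,2]$ with respect to $P(\cdot\mid x,a)$. Hence $|\varphi|\le\theta$, which gives both bounds on $\varphi$. Also, for every move,
\[
p_Q=p+\theta p(1-p).
\]

Put $\beta''=(1-t)\beta+t\beta'\ge\beta/2$. We claim that, for a.e.\ $x$ and every move,
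\begin{equation}\label{eq:pointwise}
v-\beta''p_Q=(1-t)(v-\beta p)+t(v-\beta'p)-\beta''\theta p(1-p)\ \le\ (1-t)F_\beta(x)+t\tau(x).
\end{equation}
We always have $v-\beta p\le F_\beta(x)$. By Assumption~\ref{ass:noise}, one of three cases occurs.
\begin{itemize}
\item If $v=0$ or $p=1$, then $v-\beta'p\le F^0_{\beta'}\le\tau(x)$.
\item If $v-\beta p<F_\beta(x)-c_0$, use $v-\beta'p\le\tau(x)+1$ and $t\le(1-t)c_0$.
\item If $p(1-p)\ge c_0$, use $\beta''\theta p(1-p)\ge tf(x,a)$ and $v-\beta'p\le\tau(x)+f(x,a)$.
\end{itemize}
Each case gives \eqref{eq:pointwise}. Integrate it against any rule with $M_Q\le\alpha$ and apply \eqref{eq:duals}. The result is $V_Q(\alpha)\le(1-t)V(\alpha)+t\{V^N(\alpha)-B\}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, run Algorithm~\ref{alg:main} with the true $P$ as its model. By Theorem~\ref{thm:cov}, it is valid under every $Q$.

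\emph{Part (i).}
Take $\eta=\min\{\alpha,1-\alpha\}$. Theorem~\ref{thm:util}(a) with $\lambda=\alpha/(4\sqrt n)$, together with Lemma~\ref{lem:basic}(b), gives $\liminf_n\OPT_n\ge V^\infty(\alpha)$.

Adding $V(\alpha)-V^\infty(\alpha)$ to both sides of the same bound gives $\Gap_n\le C\{\Delta_{\lambda n}(\alpha)+\lambda+1/(\lambda n)\}$ for every $\lambda\le\alpha/4$. Take $\varepsilon=\min\{1,\varepsilon_n+n^{-1/2}\}$ and $\lambda=\alpha\varepsilon/4$. Then $\Delta_{\lambda n}(\alpha)\le(4/\alpha)\Delta_{n\varepsilon}(\alpha)\le4\varepsilon/\alpha$ and $1/(n\varepsilon)\le\varepsilon$. This proves the bound on $\Gap_n$.

It remains to show $\OPT_n\le V^\infty(\alpha)$. Let $\beta'$ be a supergradient of $V^\infty$ at $\alpha$, and let $\tau_\infty$ be the increasing limit of $\tau_{\beta',N}$. Applying the supergradient inequality to $\delta_{\beta',N}$ gives $V^\infty(\alpha)-\beta'\alpha\ge\EE T_{\beta',N}\ge\EE\tau_{\beta',N}$. Hence $V^\infty(\alpha)\ge\beta'\alpha+\EE\tau_\infty$.

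For every $N$ we have $\int(F_{\beta'}(x,a)-\tau_\infty(x))_+\,\pi_b(da\mid x)\le2/N$. So the set $H=\{(x,a)\colon F_{\beta'}(x,a)>\tau_\infty(x)\}$ is logged with probability zero. Fix $\epsilon>0$. From the countable subset of $\cY$ in Section~\ref{sec:prelim}, choose a Borel map $a\mapsto y(a)$ with $u(a,y(a))<\epsilon$. Let $Q$ agree with $P$, except that $Y(a)=y(a)$ on $H$.

On $H$, every move has $v\le\epsilon$ or $p_Q=1$. Therefore $v-\beta'p_Q\le\tau_\infty(x)+\epsilon$ for all $x$ and all moves, and $V_Q(\alpha)\le V^\infty(\alpha)+\epsilon$. The data have the same law under $P$ and $Q$, and $Q_X=P_X$. So \eqref{eq:cap} gives $\OPT_n\le V_Q(\alpha)$. Let $\epsilon\downarrow0$.

\emph{Notation for the lower bounds.}
Fix a valid $\hat\delta$. Put $S=M(\hat\delta)-\alpha$, $G=V(\alpha)-U(\hat\delta)$ and $R=\EE_PG$. Validity gives $\EE_PS\le0$. Let $Q$ be as in Lemma~\ref{lem:alt}, and let $\Lambda=\prod_i(1+\varphi(Z_i))$. Since $U_Q=U_P$, \eqref{eq:cap} gives
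\begin{equation}\label{eq:key}
t\{\Delta_N(\alpha)+B\}\le\EE_P[\Lambda G].
\end{equation}

\emph{Part (ii).}
Assumption~\ref{ass:curv} at $s=1$ gives $\beta\ge\kappa_-(1-\alpha)$. Averaging it at $s=0$ and $s=1$ with weights $1-\alpha$ and $\alpha$ gives $V(\alpha)-\alpha\ge\kappa_-\alpha(1-\alpha)$. By Lemma~\ref{lem:basic}(c), $1/n\le C\Delta_n(\alpha)$. The upper bound now follows from Theorem~\ref{thm:util}(b) with $\lambda=\alpha/4$.

For the lower bound, $U(\hat\delta)\le V(\alpha+S)$ implies
\[
\kappa_-S^2\le G+\beta S\le1+\beta,\qquad\EE_P[G+\beta S]\le R .
\]
Consequently,
\[
\EE_PG^2\le2\EE_P(G+\beta S)^2+2\beta^2\EE_PS^2\le C_2R,\qquad C_2=2(1+\beta+\beta^2/\kappa_-).
\]
Take $N=n$ and $t=\min\{t_0,1/C_0\}$. Then $n\EE_P\varphi^2\le tB\le V(\alpha)-V_Q(\alpha)\le1$, so $\EE_P(\Lambda-1)^2\le e^{tB}-1\le2tB$. By \eqref{eq:key} and Cauchy--Schwarz,
\[
t\Delta_n(\alpha)+tB\le R+\sqrt{2tB\cdot C_2R}\le R+tB+C_2R/2 .
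\]
Thus $R\ge t\Delta_n(\alpha)/(1+C_2/2)$ for every valid $\hat\delta$.

\emph{Part (iii).}
Let $\beta_->\beta_+\ge0$ be the left and right derivatives of $V$ at $\alpha$. Averaging the tangent inequalities at $s=0$ and $s=1$ gives $d_0=V(\alpha)-\alpha\ge\alpha(1-\alpha)(\beta_--\beta_+)$. By Lemma~\ref{lem:basic}(c), $\varepsilon_n\ge d_0/(2\sqrt n)$. The upper bound now follows from part (i).

For the lower bound, write $S_+$ and $S_-$ for the positive and negative parts of $S$. Concavity gives $G\ge\beta_-S_--\beta_+S_+$. Since $\EE_PS_+\le\EE_PS_-$, we get $R\ge(\beta_--\beta_+)\EE_PS_+$. Hence
\[
\EE_PG_+=R+\EE_PG_-\le R+\beta_+\EE_PS_+\le\frac{\beta_-}{\beta_--\beta_+}\,R .
\]
Take $\varepsilon=\varepsilon_n/2$ and $N=n\varepsilon$, so that $\Delta_N(\alpha)>\varepsilon$. For $n\ge3$ and a small constant $t_1\le t_0$, take
\[
t=\frac{t_1}{\max\{1,\sqrt{B/\varepsilon}\}\,\log n}.
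\]
The left side of \eqref{eq:key} is then at least $t_1\varepsilon/\log n$. Also $|\varphi|\le C_0t_1/\log n$ and $n\EE_P\varphi^2\le C_0t_1^2/\log^2n$.

Under $Q$, the sum $\sum_i\varphi(Z_i)$ has mean $n\EE_P\varphi^2$ and variance at most $2n\EE_P\varphi^2$. It is also at least $\log\Lambda$. For small $t_1$, Bernstein's inequality therefore gives $Q(\Lambda>e)\le1/n$. Since $G\le1$,
\[
\frac{t_1\varepsilon}{\log n}\le e\,\EE_PG_++\frac1n\le\frac{e\beta_-}{\beta_--\beta_+}\,R+\frac1n .
\]
The term $1/n$ is negligible because $\varepsilon\ge d_0/(4\sqrt n)$. This proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\label{app:worst}

\begin{proof}
Write $\sigma^2=\alpha(1-\alpha)$ and fix $\epsilon\in(0,1/2)$.

\emph{Step 1: reduction to a binomial test.}
Take a rule $\delta$ with $M(\delta)\le\alpha$ and $U(\delta)\ge V(\alpha)-1/n$. For each $i$, draw $(a_i,v_i)\sim\delta(\cdot\mid X_i)$, and keep observation $i$ with probability $\ind\{A_i=a_i\}\,\underline\pi/\pi_b(a_i\mid X_i)$. Under any $Q$, the number $m$ of kept observations is $\mathrm{Bin}(n,\underline\pi)$. Given $m$, the number of them with $u(a_i,Y_i)<v_i$ is $\mathrm{Bin}(m,\mu)$, where $\mu=M_Q(\delta)$.

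Put $\ell=\sqrt{m\log m}/\sigma$. Consider the randomized test of $\mu=\alpha$ that rejects for large counts and has exact size
\[
\omega_m=\frac1{e\alpha(1-2\epsilon)\ell}.
\]
Its power $\psi_m(\mu)$ is nondecreasing in $\mu$. Use the safe rule if the test rejects or if $m$ is below a constant $m_0(\alpha,\epsilon)$, and use $\delta$ otherwise. This procedure is valid provided that, for $m\ge m_0$,
\begin{equation}\label{eq:power}
\psi_m(\alpha+z)\ge z/(\alpha+z)\qquad\text{for }0<z\le1-\alpha .
\end{equation}

\emph{Step 2: the power of the test.}
For fixed $c>0$, the normal approximation to binomial tails \citep[Section VII.6]{feller1968} gives
\[
\Pr\big(\mathrm{Bin}(m,\alpha)\ge m\alpha+c\sigma\sqrt{m\log m}\big)=m^{-c^2/2+o(1)} .
\]
Since $\omega_m=m^{-1/2+o(1)}$, the critical value $j$ satisfies $j-m\alpha=(1+o(1))\sigma^2\ell$.

Let $z\le z_1:=\epsilon\ell\sigma^4/m$ and let $m$ be large. We use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. At any count of at least $j$, the log likelihood ratio of $\alpha+z$ to $\alpha$ is at least
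\[
z(j-m\alpha)/\sigma^2-mz^2/\sigma^4\ge(1-2\epsilon)\ell z .
\]
Since $e^y\ge ey$, it follows that $\psi_m(\alpha+z)\ge\omega_me^{(1-2\epsilon)\ell z}\ge z/\alpha$.

At $z=z_1$ the same bound gives $\psi_m(\alpha+z_1)\ge\omega_m\,m^{(1-2\epsilon)\epsilon\sigma^2}$. For large $m$ this exceeds $z_2/\alpha$, where $z_2=m^{-1/2}\log m$. By monotonicity, \eqref{eq:power} holds for all $z\le z_2$. Chebyshev's inequality gives $\psi_m(\alpha+z_2)\to1$. As $z/(\alpha+z)\le1-\alpha$, \eqref{eq:power} also holds for $z\ge z_2$.

Under $P$, the test rejects with probability at most $\omega_m$. Also $m/n$ concentrates exponentially at $\underline\pi$. Hence, uniformly over all problems,
\[
\Gap_n\le\frac1n+\Pr(m<m_0)+\EE[\omega_m\ind\{m\ge m_0\}]=\frac{(1+o(1))\,\sigma}{e\alpha(1-2\epsilon)\sqrt{\underline\pi n\log n}} .
\]

\emph{Step 3: a matching instance.}
Let $\cX$ be a point and $\cA=\cY=\{0,1\}$. Put $u(a,y)=ay$, $\pi_b(1)=\underline\pi$ and $P(Y(1)=0)=\alpha$. Then $V(\alpha)=1$. Let $Q$ differ from $P$ only in that $Q(Y(1)=0)=\alpha+z$, where $z=\sigma/\sqrt{\underline\pi n\log n}$.

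Under $Q$, every move with $v>0$ fails with probability at least $\alpha+z$. So $M_Q(\delta)\ge(\alpha+z)U(\delta)$ for every rule. For a valid $\hat\delta$, the loss $G=1-U(\hat\delta)\in[0,1]$ therefore has $\EE_QG\ge z/(\alpha+z)$.

The likelihood ratio is $\Lambda=\prod_i(1+\varphi_i)$, where $\varphi_i=z\ind\{A_i=1\}(\ind\{Y_i=0\}-\alpha)/\sigma^2$. Under $Q$, the sum $\sum_i\varphi_i$ has mean $1/\log n$, variance $(1+o(1))/\log n$, and summands of size $O(z)$. Bernstein's inequality gives
\[
Q(\Lambda>e^{1+\epsilon})\le n^{-(1+\epsilon)^2/2+o(1)}=o(z).
\]
Thus $z/(\alpha+z)\le e^{1+\epsilon}\EE_PG+o(z)$, and $\Gap_n\ge(1-o(1))\,z/(\alpha e^{1+\epsilon})$. Let $\epsilon\downarrow0$ in both bounds, and note that $\sigma/\alpha=\sqrt{(1-\alpha)/\alpha}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pcracp}}
\label{app:pcracp}

We recall PC-RACP for $\pi_b\equiv1/2$. Let $\theta(x,t)$ be the largest certificate that some action attains with conditional probability at least $t$, with $\theta(x,0)=1$. Let $g(x,\beta)$ maximize $\theta(x,t)+\beta t$ over $t\in[0,1]$.

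On the learning fold, $\hat\beta$ is the infimum of the multipliers at which the average of $g(X_i,\beta)$ is at least $1-\alpha$. The policy $\hat a(x)$ is the action attaining $\theta(x,g(x,\hat\beta))$. Let $n_0$ be the number of calibration points with $A_i=\hat a(X_i)$. The calibration criterion for $\beta$ is that at least $(1-\alpha)(n_0+1)$ of these points satisfy $u(A_i,Y_i)\ge\theta(X_i,g(X_i,\beta))$. The infimum $\beta^*$ of such multipliers gives the set $\{y\colon u(\hat a(x),y)\ge\theta(x,g(x,\beta^*))\}$ for the action $\hat a(x)$. The other sets are chosen so that $\hat a(x)$ is a max--min action.

\begin{proof}[Proof of Proposition~\ref{prop:pcracp}]
Write $p(x)=(1+x)/8$. The maximizer $g(x,\beta)$ is one of $0$, $1-p(x)$ and $1$, at which $\theta$ equals $1$, $1/2$ and $0$ respectively. For every $\beta$ it is unique for a.e.\ $x$.

With probability tending to one, $\hat\beta\in(2,4)$ and $\hat a$ treats an interval $\{x<\hat t\}$. On the learning fold, the average of $p(X_i)\ind\{X_i<\hat t\}$ is $\alpha+O(1/n)$. By Donsker's theorem, $\sqrt n\,(m(\hat t)-\alpha)$ has a centered normal limit.

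Let $\hat f$ be the fraction of the $n_0$ matched calibration points that are treated and have $Y_i=0$. Given the learning fold and $n_0$, it is a binomial proportion with mean $m(\hat t)$. So $\sqrt n\,(\hat f-\alpha)$ has a nondegenerate centered normal limit, and $\Pr(\hat f>\alpha)\to1/2$. These points have utility $-1/2$, which lies below $\theta(X_i,g(X_i,\beta))$ for every $\beta$. Hence no multiplier satisfies the criterion when $\hat f>\alpha$.

Whenever no multiplier is feasible, reporting $\cY$ gives the certificate $0$. Otherwise $\beta^*<\infty$. The miscoverage events are nested in $\beta$. By the Glivenko--Cantelli theorem, their probabilities given the data are at most $\alpha+o_P(1)$, uniformly over $\beta>\beta^*$. The same holds at $\beta^*$, because for a.e.\ $x$ the map $g(x,\cdot)$ is constant near $\beta^*$. Given the data, the expected certificate is then at most $V(\alpha+o_P(1))$. Bounded convergence completes the proof.
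\end{proof}

\end{document}
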